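\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Simple Proofs for the Worst-Case Redundancy of the Tabled ANS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tabled variant of Asymmetric Numeral Systems (tANS) is a widely used entropy encoder. Kosolobov found matching asymptotic bounds for its worst-case redundancy when the number of states and the input length are both $n=2^r$ and the table is built from the exact symbol frequencies, whose storage is not counted. We give simpler proofs of both bounds in this setting, with no loss in the constants. For an alphabet of size $\sigma$, the upper bound of $\sigma\log e+r$ bits follows from one telescoping product and the inequality of arithmetic and geometric means, simultaneously for Duda's precise initialization and its simplified variant. The lower bound of $\frac{\sigma-1}{4}+r$ bits, for every $r\ge 15$ and a suitable $\sigma>n/3$, follows from the pigeonhole principle. This second argument never examines the table, so it applies to every initialization that depends only on the frequencies.

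\medskip
\noindent\textbf{Keywords:} asymmetric numeral systems, tANS, empirical entropy, redundancy
\end{abstract}

\section{Introduction}

Duda's \emph{asymmetric numeral systems (ANS)}~\cite{Duda2009,Duda2013} are entropy encoders that can spend a fractional number of bits per symbol while keeping a single integer as their state. Their \emph{tabled} variant (tANS) is a finite automaton, and its compression rate depends on how its transition table is filled. The usual measure of quality is the \emph{redundancy}, the excess of the output length over the entropy of the input.

Much of the literature studies the redundancy on average, for memoryless sources. This includes the estimates of Duda~\cite{Duda2013}, the bounds of Yamamoto and Iwata~\cite{YamamotoIwata,YamamotoIwata2}, and the analysis of low-discrepancy tables by Steiner, De~Vita, and Bezati~\cite{Steiner}. The worst case, measured against the empirical entropy, was settled by Kosolobov~\cite{Kosolobov}, whose main result has two halves. Let the input consist of $n=2^r$ symbols from an alphabet of size $\sigma$, and let a table with $n$ states be filled from the exact frequencies by Duda's \emph{precise initialization} or by its simplified variant. Then the redundancy is at most $\sigma\log e+r$ bits\footnote{Throughout, $\log$ denotes the binary logarithm.} \cite[Theorem~1]{Kosolobov}. For arbitrarily large even $r$, it is at least $\frac{\sigma-1}{4}+r-2$ bits on some input with $\sigma>n/3$ \cite[Theorem~3]{Kosolobov}. In this paper we give simpler proofs of both halves.

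The upper bound is proved in~\cite{Kosolobov} by following the logarithm of one long integer that holds the whole output. Each increment is split into a main term and a correction, whose sign follows from a monotonicity property of the table. The main term is then estimated separately for the two initializations. We keep one ingredient of that proof, the count of the table entries that precede a given one. (Kosolobov traces his methods to Duda and to Yokoo and Dub\'e~\cite{YokooDube}; such counts are also familiar from divisor methods of apportionment~\cite{BalinskiYoung}.) We replace the rest with a product of $n$ factors, whose arithmetic mean turns out to be the same for both initializations. The long integer, the correction, the monotonicity, and the case distinction all disappear. The telescoping in the product is a multiplicative form of the ``effective length'' bookkeeping that Townsend~\cite{Townsend} uses for the range ANS.

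The lower bound is the longer half of the analysis in~\cite{Kosolobov}. There, the table is computed for an alphabet in which almost all symbols occur three times, the states are partitioned in two different ways, and the input is arranged so that the encoder alternates between two of the parts. We also steer the encoder into expensive states, but by a different argument. A symbol that occurs once causes no loss and always sends the encoder to the same state. If there are many such symbols, then many of these states must be large, and hence expensive for the next symbol. No table has to be computed. As a result, the bound holds for \emph{every} initialization that sees only the frequencies, which was argued informally in~\cite{Kosolobov} for ``adequate'' initializations.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:ans} recalls the encoder. The two proofs are in Section~\ref{sec:analysis}. Section~\ref{sec:conclusion} lists some remaining questions.

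\section{Preliminaries}\label{sec:prelim}

We write $[i..j)$ for the set of integers $k$ with $i\le k<j$. The input is a sequence $a_1,a_2,\ldots,a_n$ over the alphabet $[0..\sigma)$, where $n=2^r$. The \emph{frequency} $f_a$ of a symbol $a$ is the number of its occurrences in the input. We assume that $f_a\ge1$ for all $a$: absent symbols get no place in the table, and deleting them only strengthens the upper bound. Denote
\[
H=\sum_{a\in[0..\sigma)} f_a\log\frac{n}{f_a}=\sum_{i=1}^n\log\frac{n}{f_{a_i}}.
\]
The \emph{redundancy} of an encoding is its length in bits minus $H$. As in~\cite{Kosolobov}, the decoder is given $n$ and the frequencies at no charge.

\section{ANS Encoders}\label{sec:ans}

\subsection{Tabled ANS}

We use the standard description of tANS as an automaton~\cite{Duda2013,YamamotoIwata}. Its \emph{states} are the numbers in $[n..2n)$. A \emph{slot} of a symbol $a$ is a pair $(a,x)$ with $x\in[f_a..2f_a)$, so there are $n$ slots in total. A \emph{table} is any bijection $C$ from the slots to the states.

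The encoder starts in the state $s_0=n$. On reading $a_i$, it shifts the lowest bits out of its state until the remaining number $x_i$ lies in $[f_{a_i}..2f_{a_i})$. It emits these $k_i$ bits and looks up the next state:
\begin{equation}\label{eq:step}
k_i=\left\lfloor\log\frac{s_{i-1}}{f_{a_i}}\right\rfloor,\qquad
x_i=\left\lfloor\frac{s_{i-1}}{2^{k_i}}\right\rfloor,\qquad
s_i=C(a_i,x_i).
\end{equation}
The decoder undoes this step by finding $(a_i,x_i)=C^{-1}(s_i)$ and shifting emitted bits back into $x_i$ until it has $r+1$ binary digits.

Denote $K=k_1+\cdots+k_n$. The encoding consists of $s_n$ and the $K$ emitted bits. Its length is $K+r+1$, or $K+r$ if the leading one of $s_n$ is omitted; both of our theorems hold under either convention. This is the encoder of~\cite{Kosolobov}: the long integer $w_i$ used there is, in binary, $s_i$ followed by the bits emitted so far, most recent first.

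\subsection{Shuffling Methods}

A \emph{shuffling method}, or \emph{initialization}, builds a table from the frequencies. Fix $\theta\in[0,1]$ and call $(x+\theta)/f_a$ the \emph{key} of the slot $(a,x)$. A table is \emph{$\theta$-sorted} if it assigns the states $n,n+1,\ldots,2n-1$ to the slots in non-decreasing order of their keys, with ties resolved in any way.

Duda's precise initialization~\cite{Duda2013} produces a $\theta$-sorted table with $\theta=\frac12$, and its simplified variant~\cite{Kosolobov} produces one with $\theta=0$. Indeed, these methods put each symbol $a$ into a queue with priority $\theta n/f_a$. Then, $n$ times, they pick a symbol $a$ of least priority, give the next state to its next slot, and raise its priority by $n/f_a$. The priority of $a$ is below $n$ exactly as long as $a$ has an unassigned slot, and it then equals $n(t-1)$, where $t$ is the key of the first such slot. Hence the slots are served in the order of their keys.

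\section{Analysis of the Tabled ANS}\label{sec:analysis}

\subsection{Upper Bound}

Let $C$ be a $\theta$-sorted table. For each symbol $a$, denote
\[
d_a=\theta\Bigl(\frac{n}{f_a}-1\Bigr)+(1-\theta)(\sigma-1)\ \ge\ 0.
\]
Since $\sum_{i=1}^n 1/f_{a_i}=\sigma$, the mean of $d_{a_1},\ldots,d_{a_n}$ is $\sigma-1$, whatever $\theta$ is.

Take a slot $(a,x)$ and its key $t=(x+\theta)/f_a\ge1$. A slot $(b,y)$ with key at most $t$ satisfies $f_b\le y\le tf_b-\theta$, so each symbol $b$ has at most $(t-1)f_b+1-\theta$ such slots. Summing over $b$ gives $C(a,x)-n+1\le(t-1)n+(1-\theta)\sigma$. Substituting $t$ and then using $x\ge f_a$, we get
\[
C(a,x)\ \le\ \frac{nx}{f_a}+d_a\ \le\ x\cdot\frac{n+d_a}{f_a}.
\]
By~\eqref{eq:step}, we have $2^{k_i}\le s_{i-1}/x_i$. As $s_0\le s_n$, it follows that
\begin{equation}\label{eq:product}
2^K\ \le\ \prod_{i=1}^n\frac{s_{i-1}}{x_i}\ \le\ \prod_{i=1}^n\frac{s_i}{x_i}\ \le\ \prod_{i=1}^n\frac{n+d_{a_i}}{f_{a_i}}.
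\end{equation}
By the inequality of arithmetic and geometric means, the numerators on the right have product at most $(n+\sigma-1)^n\le n^ne^{\sigma-1}$. Thus $2^K\le 2^He^{\sigma-1}$. Since $\log e>1$, this gives $K+r+1<H+\sigma\log e+r$, and we have the following theorem.

\begin{theorem}\label{thm:upper}
Let a sequence of length $n=2^r$ over $[0..\sigma)$ have frequencies $f_a$. Encode it by the tANS with a $\theta$-sorted table for these frequencies, where $0\le\theta\le1$; in particular, the table may come from Duda's precise initialization or its simplified variant. Then $K\le H+(\sigma-1)\log e$, and the length of the encoding is less than
\[
\sum_{a\in[0..\sigma)}f_a\log\frac{n}{f_a}+\sigma\log e+r.
\]
\end{theorem}

\begin{remark}
The derivation of~\eqref{eq:product} does not require the input to match the table. Let a table be built by the simplified initialization from any positive integers $f_a$ with sum $n$, and let the input have any length $m$. Here $d_a=\sigma-1$ for all $a$, so the same product with $m$ factors gives
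\[
K\le\sum_{i=1}^m\log\frac{n+\sigma-1}{f_{a_i}}\le\sum_{i=1}^m\log\frac{n}{f_{a_i}}+\frac{(\sigma-1)m}{n}\log e.
\]
Adding the $r$ bits of the final state, we recover the bound for approximate frequencies from \cite[Theorem~2]{Kosolobov}.
\end{remark}

\subsection{Lower Bound Example}

Call a symbol of frequency one a \emph{singleton}. By~\eqref{eq:step}, a singleton $a$ read in any state emits exactly $r=\log\frac n1$ bits, so it contributes nothing to $K-H$. It also always leads to the same state $C(a,1)$, which we call its \emph{target}. We will put a singleton with a large target in front of every other symbol of the input.

Let $r\ge15$ and $q=\lfloor n/49\rfloor$, so that $q\ge668$ and $49q\le n<49(q+1)<64q$. Take two symbols $0$ and $1$ with frequencies $f_0=9q$ and $f_1=8q$, and add $n-17q$ singletons. Then $\sigma=n-17q+2>n/3$. Let $C$ be an arbitrary table for these frequencies.

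All but $17q$ states are targets of singletons. Since $2n\ge98q$, there are at least $26q$ states in $[72q..2n)$ and at least $34q$ states in $[64q..2n)$. These ranges therefore contain at least $9q$ and $17q$ targets, respectively. Choose $9q$ singletons with targets at least $72q=8f_0$, and follow each of them by the symbol~$0$. Choose $8q$ other singletons with targets at least $64q=8f_1$, and follow each of them by the symbol~$1$. The input consists of these pairs and the unused singletons, in any order.

Every occurrence of $a\in\{0,1\}$ is now read in a state that is at least $8f_a$, so it emits at least three bits by~\eqref{eq:step}. Hence
\[
K-H\ \ge\ 9q\log\frac{72q}{n}+8q\log\frac{64q}{n}
\ =\ q\Bigl(9\log\frac{72}{49}+8\log\frac{64}{49}\Bigr)-17q\log\frac{n}{49q}.
\]
The constant in parentheses is $75+18\log3-34\log7=8.079\ldots$, and the subtracted term is less than $17q\log(1+\frac1q)<17\log e<25$. As $q\ge668$ and $\sigma-1\le32q+49$, we conclude that
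\[
K-H\ >\ 8.07q-25\ >\ 8q+13\ >\ \frac{\sigma-1}{4}.
\]
The encoding has at least $K+r$ bits, which proves the second theorem.

\begin{theorem}\label{thm:lower}
For every $n=2^r$ with $r\ge15$, there are an alphabet size $\sigma>n/3$ and frequencies $f_0,\ldots,f_{\sigma-1}$ with sum $n$ that have the following property. For every table for these frequencies, some sequence with these frequencies has a tANS encoding of length greater than
\[
\sum_{a\in[0..\sigma)}f_a\log\frac{n}{f_a}+\frac{\sigma-1}{4}+r.
\]
In particular, this holds for Duda's precise initialization and its simplified variant, however they resolve ties.
\end{theorem}

\section{Conclusion and Open Problems}\label{sec:conclusion}

Theorems~\ref{thm:upper} and~\ref{thm:lower} imply Theorems~1 and~3 of~\cite{Kosolobov}, respectively. They also show that, for $n$ states and inputs of length $n$, no initialization based on the exact frequencies alone can improve the general bound $K-H\le(\sigma-1)\log e$ to $K-H\le c(\sigma-1)$ with $c\le\frac14$. Our arguments leave three questions unanswered.

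(i) What is the best constant $c$ that such an initialization can guarantee? It lies between $\frac14$ and $\log e$. The analogous question for Duda's initialization was raised in~\cite{Kosolobov}.

(ii) The example in Theorem~\ref{thm:lower} needs singletons to occupy most of the table. What is the worst-case redundancy of the best table when $\sigma$ is much smaller than $n$?

(iii) The sequence in Theorem~\ref{thm:lower} is chosen after the table. The theorem therefore says nothing about the expected redundancy for a memoryless source, or about tables tuned to the input sequence itself. Is there an equally simple lower bound argument in either of these settings?

\begin{thebibliography}{9}

\bibitem{Duda2009}
J.~Duda.
\newblock Asymmetric numeral systems.
\newblock {\em arXiv preprint arXiv:0902.0271}, 2009.

\bibitem{Duda2013}
J.~Duda.
\newblock Asymmetric numeral systems: entropy coding combining speed of {H}uffman coding with compression rate of arithmetic coding.
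\newblock {\em arXiv preprint arXiv:1311.2540}, 2013.

\bibitem{YamamotoIwata}
H.~Yamamoto and K.~Iwata.
\newblock Encoding and decoding algorithms of {ANS} variants and evaluation of their average code lengths.
\newblock {\em arXiv preprint arXiv:2408.07322}, 2024.

\bibitem{YamamotoIwata2}
H.~Yamamoto and K.~Iwata.
\newblock Asymmetric encoding-decoding schemes for lossless data compression.
\newblock {\em arXiv preprint arXiv:2601.10991}, 2026.

\bibitem{Steiner}
R.~S. Steiner, M.~De~Vita, and E.~Bezati.
\newblock Optimal tables for asymmetric numeral systems.
\newblock {\em arXiv preprint arXiv:2504.18541}, 2025.

\bibitem{Kosolobov}
D.~Kosolobov.
\newblock Efficiency of {ANS} entropy encoders.
\newblock {\em arXiv preprint arXiv:2201.02514}, 2022. Theorem numbers refer to the revised version.

\bibitem{YokooDube}
H.~Yokoo and D.~Dub{\'e}.
\newblock Asymptotic optimality of asymmetric numeral systems.
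\newblock In {\em Proc. 42nd Symposium on Information Theory and Its Applications (SITA 2019)}, 2019.

\bibitem{BalinskiYoung}
M.~L. Balinski and H.~P. Young.
\newblock {\em Fair Representation: Meeting the Ideal of One Man, One Vote}.
\newblock Yale University Press, 1982.

\bibitem{Townsend}
J.~Townsend.
\newblock A tutorial on the range variant of asymmetric numeral systems.
\newblock {\em arXiv preprint arXiv:2001.09186}, 2020.

\end{thebibliography}

\end{document}
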